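\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\proofend}{\hfill$\Box$\par\vspace{2ex}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\LARGE\textbf{SPECTRAL DISTRIBUTION OF DETERMINISTIC MATRIX ENSEMBLES INDUCED BY SLOWLY GROWING SEQUENCES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3ex}

\begin{abstract}
ABSTRACT. For suitable lacunary sequences $(M_n)$ and a random point $(x_1,x_2)$, L\"obbe proved that the mean spectral distribution of the matrices
\[
 X_{n,n'}=N^{-1/2}f(M_{n+n'}x_1,M_{|n-n'|}x_2)
\]
tends to the semicircle law. We ask how slowly a regular sequence may grow if this law is to hold, and whether the point can be fixed. Let $f$ be periodic and Riemann integrable, with unit variance and mean zero in each variable. Let $M_n=\lfloor F(n)\rfloor$, where $tF''(t)$ is positive and smoothly slowly varying. For every point such that $1,x_1,x_2$ are linearly independent over $\mathbb Q$, we prove that the empirical spectral distribution converges weakly to the standard semicircle law if and only if $NF''(N)\to\infty$. For $M_n=\lfloor n(\log n)^A\rfloor$ the law therefore holds if $A>1$ and fails if $A=1$. For $0<A<1$ the limit is the point mass at zero. The proof combines stationary phase with Ax's theorem on functional transcendence.
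\end{abstract}

\section{Introduction}

\subsection*{Lacunary sequences}

A sequence of positive integers is lacunary if $M_{n+1}\geq qM_n$ for some $q>1$. For uniformly distributed $x$, the numbers $M_nx$ modulo one then imitate independent random variables. Salem and Zygmund \cite{SZ} proved the Central Limit Theorem for $\sum\cos(2\pi M_nx)$. Rudnick and Zaharescu \cite{RZ} showed that all local correlations of $(M_nx)$ are Poissonian for almost every $x$.

Exponential growth is not always needed. Erd\H os \cite{E} obtained the Central Limit Theorem under the condition $\sqrt n(M_{n+1}/M_n-1)\to\infty$, and Berkes \cite{B} obtained it for randomly constructed sequences whose gaps tend to infinity very slowly. Random behaviour also occurs for some explicit sequences of slow growth. Lutsko and Technau \cite{LT} proved that $\alpha(\log n)^A$ modulo one has Poissonian correlations of all orders if $\alpha>0$ and $A>1$. By a result of Marklof and Str\"ombergsson \cite{MS}, this fails for $A=1$. The theorem of Lutsko and Technau is the closest earlier analogue of the result below.

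\subsection*{Random matrix ensembles}

Wigner \cite{W} showed that the eigenvalues of large, suitably normalized symmetric matrices with independent entries follow the semicircle law
\[
 d\mu_{sc}(s)=\frac1{2\pi}\sqrt{4-s^2}\,\mathbf 1_{|s|\leq2}\,ds .
\]
The $K$th moment of $\mu_{sc}$ is the number of non-crossing pair partitions of $\{1,\ldots,K\}$. L\"obbe \cite{L} introduced the matrices with entries
\[
 N^{-1/2}f(M_{n+n',1}x_1,M_{|n-n'|,2}x_2),
\]
where both sequences are lacunary and $(x_1,x_2)$ is uniformly distributed. For suitably normalized $f$ of finite variation, and under a Diophantine condition on the first sequence, he proved that the mean spectral distribution tends to $\mu_{sc}$. He also showed that this can fail for the sequence $2^n$. A counterpart with independent inputs is the semicircle law of Bose and Mukherjee \cite{BM} for the entrywise product of a random Hankel matrix and a random Toeplitz matrix.

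Later work on matrices defined by orbits also averages over random parameters. Adhikari and Lemm \cite{AL} use a random orbit of the doubling map. Adhikari, Lemm and Yau \cite{ALY} use quadratic phases, with an independent random linear phase in each row. They observe the semicircle law numerically for some fully deterministic versions of their model, and Chen and Li \cite{CL} note that this case remains open.

Deterministic matrices with a semicircular limit are known from other constructions. These include regular graphs of large girth and slowly increasing degree \cite{McK}, and constructions over finite fields by Soloveychik, Xiang and Tarokh \cite{SXT} (see also \cite{C}) and by Forey, Fres\'an, Kowalski and Wigderson \cite{FFKW}. Kudler-Flam and Labbedi \cite{KL} imitate Gaussian matrices by deterministic phases whose frequencies grow faster than exponentially in the dimension.

\subsection*{Main result}

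We keep the formula of \cite{L}, use the same sequence in both arguments, and set
\begin{equation}\label{X}
 X_N=(X_{n,n'})_{1\leq n,n'\leq N},\qquad X_{n,n'}=\frac1{\sqrt N}f(M_{n+n'}x_1,M_{|n-n'|}x_2).
\end{equation}
How slowly can a regular sequence $(M_n)$ grow if $X_N$ is to obey the semicircle law, and can one name a point $(x_1,x_2)$ at which it does? In the class of sequences below the threshold is $n\log n$, and every point with rationally independent coordinates $1,x_1,x_2$ will do.

Let $f:\mathbb R^2\to\mathbb R$ be $\mathbb Z^2$-periodic and Riemann integrable on $[0,1]^2$, with Fourier coefficients satisfying
\begin{equation}\label{f}
 \sum_{j\in\mathbb Z^2}|\hat f(j)|^2=1,\qquad \hat f(j_1,j_2)=0\quad\text{if }j_1j_2=0.
\end{equation}
Thus $f$ has unit variance and mean zero in each variable. This includes the functions admitted in \cite[Theorem 1.1]{L}. Let $F$ be a smooth real function on some half-line $[t_0,\infty)$ such that $D(t)=tF''(t)$ is positive and \emph{smoothly slowly varying}, i.e.
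\begin{equation}\label{F}
 \lim_{t\to\infty}\frac{t^kD^{(k)}(t)}{D(t)}=0\qquad\text{for all }k\geq1.
\end{equation}
Set $M_n=\lfloor F(n)\rfloor$ for $n\geq t_0$. The finitely many remaining $M_n$ are arbitrary integers.

\begin{theorem}\label{main}
Let $f$ and $F$ be as above, and let $1,x_1,x_2$ be linearly independent over $\mathbb Q$. Let $\mu_N$ be the empirical distribution of the eigenvalues of (\ref{X}).
\begin{enumerate}
\item[(i)] If $D(N)\to\infty$, then $\mu_N\to\mu_{sc}$ weakly.
\item[(ii)] If $D(N)$ is bounded along a subsequence, then $\mu_N$ does not converge weakly to $\mu_{sc}$ along this subsequence.
\item[(iii)] If $D(N)\to0$, then $\mu_N\to\delta_0$ weakly.
\end{enumerate}
\end{theorem}

For example, with $M_n=\lfloor n(\log n)^2\rfloor$ and $M_0=0$, the matrices
\begin{equation}\label{signs}
 X_{n,n'}=\frac1{\sqrt N}(-1)^{\lfloor\sqrt2M_{n+n'}\rfloor+\lfloor\sqrt3M_{|n-n'|}\rfloor}
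\end{equation}
obey the semicircle law. Almost every point satisfies the hypothesis of the theorem, so in case (i) the mean spectral distribution converges as well. We assert weak convergence only, and make no claim about the higher moments of $X_N$ itself.

The proof of (i) follows a principle familiar from semiclassical trace formulas \cite{DG}: a trace is governed by periodic orbits, and large families of them contribute most. We expand traces by Poisson summation, as Guth and Maynard \cite{GM} do for matrices of Dirichlet polynomials. Only phases with a two-dimensional family of critical points matter. The main step, Lemma \ref{surface}, uses Ax's theorem to show that every such family comes from a walk on a tree. The number $D(N)$ plays the role of the degree of the tree.

\section{Preliminaries}

We write $e(s)=e^{2\pi is}$, and $\|Y\|_2^2=N^{-1}\Tr(YY^*)$ for an $N\times N$ matrix $Y$. Constants $C$ do not depend on $N$ and may change from line to line. By the Hoffman--Wielandt inequality, the spectral distributions of Hermitian matrices $Y,Y'$ have Wasserstein distance at most $\|Y-Y'\|_2$.

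From now on $D=NF''(N)$. Integrating (\ref{F}) for $k=1$, and then using it for all $k$, we obtain
\begin{equation}\label{standing}
 D=N^{o(1)},\qquad \frac{F''(Ny)}{F''(N)}\to\frac1y\quad\text{in }C^\infty_{\rm loc}(0,\infty).
\end{equation}
Only (\ref{standing}) will be used. In particular the proofs remain valid if $N$ runs through a subsequence and $F$ depends on $N$. We put $F(n)=M_n$ for integers $0\leq n<t_0$. For $\lambda=(\alpha,\beta)\in\mathbb R^2$ define the symmetric phase
\[
 \varphi_\lambda(n,n')=\alpha F(n+n')+\beta F(|n-n'|).
\]

\begin{lemma}\label{weyl}
If $\lambda\neq0$ and $\chi$ is Riemann integrable on $[0,1]^2$, then
\[
 \frac1{N^2}\sum_{n,n'=1}^N\chi(n/N,n'/N)\,e(\varphi_\lambda(n,n'))\to0 .
\]
\end{lemma}

\textit{Proof.} We may assume that $\chi$ is the indicator function of a rectangle. Discard the $O(\varepsilon N^2)$ pairs with $|n-n'|<\varepsilon N$. On $[\varepsilon N,2N]$ we have $F''\asymp D/N$. If $\alpha\neq0$, fix $n-n'$, and otherwise fix $n+n'$. By van der Corput's second derivative test \cite[Theorem 2.2]{GK}, the remaining sum is $O(\sqrt{ND}+\sqrt{N/D})=o(N)$.\proofend

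For $(j_1,l_1,j_2,l_2)\in\mathbb Z^4$ with $j_1j_2\neq0$ we call
\[
 \lambda=(\alpha,\beta)=(j_1x_1+l_1,\ j_2x_2+l_2)
\]
a \emph{frequency}, and we set
\begin{equation}\label{coeff}
 c_\lambda=\hat f(j_1,j_2)\int_0^1e(-\alpha s)\,ds\int_0^1e(-\beta s)\,ds .
\end{equation}
By the assumption on $(x_1,x_2)$, a frequency determines its four integers, and $\alpha,\beta$ are linearly independent over $\mathbb Q$. The two integrals in (\ref{coeff}) do not vanish, and $c_{-\lambda}=\overline{c_\lambda}$.

\begin{lemma}\label{fourier}
We have $\sum_\lambda|c_\lambda|^2=1$ and $\|X_N\|_2\to1$. For every frequency $\lambda$ and every Riemann integrable $\chi$,
\[
 \frac1{N^{3/2}}\sum_{n,n'=1}^N\chi(n/N,n'/N)\,X_{n,n'}\,e(-\varphi_\lambda(n,n'))\to c_\lambda\int_{[0,1]^2}\chi .
\]
\end{lemma}

\textit{Proof.} On $\mathbb T^4$ let $\tilde f(\theta)=f(\theta_1-x_1\{\theta_2\},\theta_3-x_2\{\theta_4\})$, where $\{\cdot\}$ is the fractional part. This function is bounded and continuous almost everywhere, and $\int\tilde f^2=1$. Its Fourier coefficient at $(j_1,l_1,j_2,l_2)$ is $c_\lambda$ if $j_1j_2\neq0$, and zero otherwise. We have $\sqrt NX_{n,n'}=\tilde f(\theta_{n,n'})$ with
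\[
 \theta_{n,n'}=\big(x_1F(n+n'),\,F(n+n'),\,x_2F(|n-n'|),\,F(|n-n'|)\big).
\]
By Lemma \ref{weyl} and Weyl's criterion, the points $(n/N,n'/N,\theta_{n,n'})$ become equidistributed in $[0,1]^2\times\mathbb T^4$. All assertions follow.\proofend

The next lemma is a special case of a theorem of Ax \cite[Theorem 3]{Ax}.

\begin{lemma}\label{ax}
Let $\ell_1,\ldots,\ell_n$ be holomorphic functions on a polydisc which are linearly independent over $\mathbb Q$ modulo constants. If their Jacobian matrix has generic rank $d$, then $\mathbb C(\ell_1,\ldots,\ell_n,e^{\ell_1},\ldots,e^{\ell_n})$ has transcendence degree at least $n+d$ over $\mathbb C$.
\end{lemma}

We also need the fact that a zero of finite multiplicity splits into boundedly many approximate zeros under a smooth perturbation. For related holomorphic statements see \cite{BN}. We give a direct proof, using interpolation in the manner of Kergin \cite{Ke}.

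\begin{lemma}\label{stable}
Let $h=(h_1,\ldots,h_p)$ be real analytic near $0\in\mathbb R^n$, and assume that it has no complex zero in a punctured neighbourhood of $0$. Then there is an integer $Q$, and for each sufficiently small closed ball $B$ about $0$ an $\varepsilon>0$, with the following property. If $\|\tilde h-h\|_{C^Q(B)}\leq\varepsilon$ and $0<\rho\leq\varepsilon$, then the set
\[
 \{\zeta\in B:|\tilde h(\zeta)|\leq\rho^Q\}
\]
does not contain $Q$ points with mutual distances at least $\rho$.
\end{lemma}

\textit{Proof.} By the analytic Nullstellensatz there is an $m\geq1$ such that every monomial of degree $m$ has the form $\sum a_ih_i$ near $0$, with real analytic $a_i$. Let $B$ lie in the interior of the region where these identities hold. Write $\mathcal P_k$ for the space of real polynomials of degree less than $k$. Set $Q=1+\dim\mathcal P_m$ and fix a norm on $\mathcal P_Q$.

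Suppose that $\zeta_1,\ldots,\zeta_Q$ are points as in the statement. We use two facts, whose constants do not depend on the points.
\begin{enumerate}
\item[(a)] Any values of modulus at most one at these points are taken by an element of $\mathcal P_Q$ of norm at most $C\rho^{1-Q}$.
\item[(b)] Any $\psi\in C^{Q-1}(B)$ agrees at these points with an element of $\mathcal P_Q$ of norm at most $C\|\psi\|_{C^{Q-1}(B)}$.
\end{enumerate}
For (a) use the polynomials $\prod_{l\neq i}\langle\zeta-\zeta_l,\zeta_i-\zeta_l\rangle/|\zeta_i-\zeta_l|^2$. For (b) write
\[
 \psi(\zeta)=\psi(\zeta_1)+\sum_{i}(\zeta-\zeta_1)_i\int_0^1\partial_i\psi(\zeta_1+s(\zeta-\zeta_1))\,ds
\]
and interpolate the integrals at the other points by induction.

Every $P\in\mathcal P_Q$ can be written as
\[
 P=P_0+\sum b_i\tilde h_i+\sum b_i(h_i-\tilde h_i),\qquad P_0\in\mathcal P_m,
\]
with $\|P_0\|\leq C\|P\|$ and $\|b_i\|_{C^Q(B)}\leq C\|P\|$. Apply (a) to the first sum and (b) to the second. Then $P$ agrees at the points with $P_0+P_1$, where $P_1\in\mathcal P_Q$ and $\|P_1\|\leq C\varepsilon\|P\|\leq\|P\|/2$ for small $\varepsilon$. By iteration, $P$ agrees at the points with an element of $\mathcal P_m$. In view of (a), evaluation maps $\mathcal P_m$ onto $\mathbb R^Q$. This contradicts the choice of $Q$.\proofend

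\section{Proof of Theorem \ref{main}}

We assume $D\to\infty$ in Sections \ref{s1} to \ref{s5}. Parts (ii) and (iii) are proved in Section \ref{s6}.

\subsection{Reduction to exponential sums}\label{s1}

Set $\Lambda=ND$ and
\[
 g_N(y)=\frac{F(Ny)-F(N)-NF'(N)(y-1)}{\Lambda},\qquad g(y)=y\log y-y+1 .
\]
By (\ref{standing}), $g_N\to g$ in $C^\infty_{\rm loc}(0,\infty)$. For $y\neq y'$ define
\[
 \phi_\lambda(y,y')=\alpha g(y+y')+\beta g(|y-y'|),\qquad
 w_\lambda=\partial_y\partial_{y'}\phi_\lambda=\frac\alpha{y+y'}-\frac\beta{|y-y'|},
\]
and define $\phi_{N,\lambda}$ and $w_{N,\lambda}$ in the same way from $g_N$. Then
\begin{equation}\label{affine}
 \varphi_\lambda(Ny,Ny')-\Lambda\phi_{N,\lambda}(y,y')\quad\text{is affine on each side of the diagonal.}
\end{equation}

Fix a finite set $\mathcal A=-\mathcal A$ of frequencies. The set
\[
 \Omega=\{(y,y')\in(0,1)^2:\ y\neq y',\ w_\lambda(y,y')\neq0\text{ for all }\lambda\in\mathcal A\}
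\]
is open and symmetric, and it has full measure. For $K\geq2$ let $\Omega_K$ be the set of $y\in\mathbb R^K$ with $(y_k,y_{k+1})\in\Omega$ for all $k$. Indices are taken modulo $K$. For a word $\bl=(\lambda_1,\ldots,\lambda_K)\in\mathcal A^K$ and $\chi\in C_c^\infty(\Omega_K)$ put
\[
 T_N^{\bl}(\chi)=\frac1{N^{K/2+1}}\sum_{n\in\mathbb Z^K}\chi(n/N)\,e\Big(\sum_{k=1}^K\varphi_{\lambda_k}(n_k,n_{k+1})\Big).
\]

Let $\mathcal D_K$ be the set of non-crossing pair partitions of $\{1,\ldots,K\}$, which is empty for odd $K$. For $\Delta\in\mathcal D_K$ let
\[
 L_\Delta=\{y:\ y_k=y_{l+1}\text{ and }y_{k+1}=y_l\text{ for all }\{k,l\}\in\Delta\}.
\]
As in Wigner's proof, these identifications fold the cycle of length $K$ onto a tree with $K/2+1$ vertices, whose edges are the pairs of $\Delta$. The space $L_\Delta$ has one free coordinate for each vertex, and we give it Lebesgue measure in these coordinates. Let $\omega_{\bl}$ be the sum of these measures over all $\Delta$ such that $\lambda_k=-\lambda_l$ whenever $\{k,l\}\in\Delta$.

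\begin{proposition}\label{words}
If $D\to\infty$, then $T_N^{\bl}(\chi)\to\int\chi\,d\omega_{\bl}$ for all $K\geq2$, $\bl\in\mathcal A^K$ and $\chi\in C_c^\infty(\Omega_K)$.
\end{proposition}

We first deduce part (i) of the theorem. Given $\varepsilon>0$, choose $\mathcal A$ such that $s^2=\sum_{\lambda\in\mathcal A}|c_\lambda|^2\geq1-\varepsilon$. Choose a symmetric $\kappa\in C_c^\infty(\Omega)$ with $0\leq\kappa\leq1$ which equals one on a set of measure at least $1-\varepsilon$. Define a real symmetric matrix by
\begin{equation}\label{approx}
 \tilde X_{n,n'}=\frac1{\sqrt N}\,\kappa(n/N,n'/N)\sum_{\lambda\in\mathcal A}c_\lambda e(\varphi_\lambda(n,n')).
\end{equation}
Lemmas \ref{weyl} and \ref{fourier} give
\begin{equation}\label{error}
 \lim_{N\to\infty}\|X_N-\tilde X_N\|_2^2=1-s^2+s^2\int_{[0,1]^2}(1-\kappa)^2\leq2\varepsilon .
\end{equation}
The diagonal of $\tilde X_N$ vanishes. For $K\geq2$, Proposition \ref{words} gives
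\[
 \lim_{N\to\infty}\frac1N\Tr\tilde X_N^K=s^K\sum_{\Delta\in\mathcal D_K}\int_{L_\Delta}\prod_{k=1}^K\kappa(y_k,y_{k+1})=|\mathcal D_K|+O_K(\varepsilon).
\]
Now let $\varepsilon$ tend to zero sufficiently slowly with $N$. Then all moments of $\tilde X_N$ converge to those of $\mu_{sc}$, and $\|X_N-\tilde X_N\|_2\to0$. The method of moments and the Hoffman--Wielandt inequality yield (i).

\subsection{Critical surfaces}

Fix $\bl$, write $\lambda_k=(\alpha_k,\beta_k)$, and set
\[
 \Phi(y)=\sum_{k=1}^K\phi_{\lambda_k}(y_k,y_{k+1}),\qquad \Phi_N(y)=\sum_{k=1}^K\phi_{N,\lambda_k}(y_k,y_{k+1}).
\]
We call $k$ a \emph{return index} if $\lambda_k=-\lambda_{k-1}$, and we write $H_k=\{y:y_{k-1}=y_{k+1}\}$.

We need complex values of $y$. If $\operatorname{Re}y_k>0$ and $\operatorname{Re}y_k\neq\operatorname{Re}y_{k+1}$ for all $k$, put
\[
 u_k=y_k+y_{k+1},\qquad v_k=\epsilon_k(y_k-y_{k+1}),
\]
where $\epsilon_k=\pm1$ is chosen so that $\operatorname{Re}v_k>0$. Then $\Phi=\sum(\alpha_kg(u_k)+\beta_kg(v_k))$ is holomorphic, with principal logarithms, and
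\begin{equation}\label{grad}
 \partial_k\Phi=\alpha_{k-1}\log u_{k-1}-\epsilon_{k-1}\beta_{k-1}\log v_{k-1}+\alpha_k\log u_k+\epsilon_k\beta_k\log v_k .
\end{equation}
Let $\tilde\Omega_K$ be the part of this region where $\alpha_k/u_k-\beta_k/v_k\neq0$ for all $k$.

For $K\geq3$, the function $\partial_k\Phi$ depends only on $y_{k-1},y_k,y_{k+1}$, and $\partial_{k+1}\partial_k\Phi\neq0$ on $\tilde\Omega_K$. A vector in the kernel of the Hessian is therefore determined by any two consecutive coordinates. In particular
\begin{equation}\label{hess}
 \rank\nabla^2\Phi\geq K-2\qquad\text{on }\tilde\Omega_K .
\end{equation}

\begin{lemma}\label{surface}
Let $K\geq2$, and let $S\subset\tilde\Omega_K$ be a connected complex submanifold of dimension two on which $\nabla\Phi$ equals a constant $\sigma\in\mathbb C^K$. Then $K$ is even and $S\subset H_k$ for some return index $k$. Moreover $\sigma\in V_K$, where $V_K$ is a finite union of linear subspaces of dimension $K/2-1$ which depends only on $K$.
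\end{lemma}

\textit{Proof.} If $K=2$, then $S$ is open and $\Phi=\phi_{\lambda_1+\lambda_2}$. Hence $\lambda_1+\lambda_2=0$ and $\sigma=0$.

Let $K\geq3$. By the identity theorem we may shrink $S$ to a polydisc. We regard the $y_k$, $k\in\mathbb Z$, as a periodic sequence of functions on $S$. Tangent vectors of $S$ lie in the kernel of the Hessian, so any two consecutive functions are local coordinates on $S$. Let $r$ be minimal such that some $r+1$ consecutive functions are algebraically dependent over $\mathbb C$. Then $2\leq r\leq K$. After shifting indices, $y_0,\ldots,y_r$ are dependent, while $y_1,\ldots,y_r$ are independent. We are going to show that $y_0=y_2$.

\textit{Step 1: multiplicative relations.} Let $\Gamma$ be the $\mathbb Q$-vector space spanned by $\log u_k$ and $\log v_k$, $0\leq k<r$, modulo constants, and let $n=\dim\Gamma$. Let $\Gamma_1$ be the subspace spanned by the terms with $k\geq1$. The $u_k,v_k$ with $1\leq k<r$ are pairwise non-proportional linear forms in the independent variables $y_1,\ldots,y_r$. By unique factorization, their logarithms form a basis of $\Gamma_1$.

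For $1\leq k<r$, the right-hand side of (\ref{grad}) defines an element $\gamma_k\in\mathbb C\otimes_{\mathbb Q}\Gamma$, and the corresponding function on $S$ is constant. Suppose that $\gamma_1,\ldots,\gamma_{r-1}$ are linearly independent over $\mathbb C$. Choose a basis $\ell_1,\ldots,\ell_n$ of $\Gamma$ among the logarithms. The $\ell_i$ then satisfy $r-1$ independent affine relations, and their exponentials lie in $\mathbb C(y_0,\ldots,y_r)$. So the field in Lemma \ref{ax} has transcendence degree at most
\[
 (n-r+1)+r=n+1.
\]
But the Jacobian matrix has rank two, so the lemma gives the lower bound $n+2$.

Hence there is a nontrivial relation $\sum_{k=1}^{r-1} a_k\gamma_k=0$. Let $j$ be the first index with $a_j\neq0$. If $j\geq2$, the relation lies in $\mathbb C\otimes\Gamma_1$, and the basis element $\log u_{j-1}$ has the coefficient $a_j\alpha_{j-1}\neq0$. This is impossible. Thus $j=1$ and
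\[
 \alpha_0\otimes\log u_0-\epsilon_0\beta_0\otimes\log v_0=0\quad\text{in }\mathbb C\otimes_{\mathbb Q}(\Gamma/\Gamma_1).
\]
Since $\alpha_0,\beta_0$ are linearly independent over $\mathbb Q$, both $\log u_0$ and $\log v_0$ belong to $\Gamma_1$.

By a \emph{monomial} we mean a nonzero constant times a product of integer powers of the $u_k,v_k$ with $1\leq k<r$. We have shown that $u_0^q$ and $v_0^q$ are monomials for some integer $q\geq1$.

\textit{Step 2: the additive relation.} We have
\begin{equation}\label{add}
 u_0-\epsilon_0v_0=2y_1 .
\end{equation}
Let $\mathbb K=\mathbb C(y_1,\ldots,y_r)$. A $\mathbb K$-embedding of $\mathbb K(y_0)$ into its algebraic closure multiplies $u_0$ and $v_0$ by roots of unity $\zeta$ and $\zeta'$. By (\ref{add}), $(\zeta-1)u_0=\epsilon_0(\zeta'-1)v_0$. As $u_0/v_0$ is not constant, $\zeta=\zeta'=1$. Therefore $u_0,v_0\in\mathbb K$, and by unique factorization they are monomials themselves.

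Write $u_0=P_1/P_3$ and $\epsilon_0v_0=P_2/P_3$, where the $P_i$ are monomials with nonnegative exponents and no factor is common to all three. In the polynomial ring $\mathbb C[y_1,\ldots,y_r]$ we have
\[
 P_1-P_2=2y_1P_3 .
\]
No $u_k$ or $v_k$ is proportional to $y_1$, so the $P_i$ are pairwise coprime.

After the substitution $y_1=0$, the polynomials $P_1$ and $P_2$ coincide. The linear forms remain nonzero and pairwise non-proportional under this substitution, except for the pair $u_1,v_1$. Hence $P_1$ and $P_2$ involve only $u_1,v_1$ and have the same degree $p$. Here $p\geq1$, because $y_1P_3$ is not constant. So one of them is a constant multiple of $u_1^p$, and the other is a constant multiple of $v_1^p$.

It follows that $P_3$ depends only on $y_1,y_2$. It is a monomial coprime to $u_1v_1$, hence constant, and $p=1$. Thus
\[
 y_0+y_1=c(y_1\pm y_2),\qquad y_0-y_1=c'(y_1\mp y_2).
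\]
Subtracting gives $c=1$ and $c'=-1$, so $y_0=\pm y_2$. The real parts are positive, and therefore $y_0=y_2$.

\textit{Step 3: shortening the word.} Now $u_0=u_1$, $v_0=v_1$ and $\epsilon_0=-\epsilon_1$. By (\ref{grad}), the function
\[
 (\alpha_0+\alpha_1)\log u_1+\epsilon_1(\beta_0+\beta_1)\log v_1
\]
equals $\sigma_1$ on $S$. Since $u_1,v_1$ are local coordinates, $\lambda_1=-\lambda_0$ and $\sigma_1=0$. So $1$ is a return index and $S\subset H_1$.

For $K=3$ the identity $y_0=y_2$ is impossible in $\tilde\Omega_K$. For $K\geq4$, the restriction of $\Phi$ to $H_1$ is the phase of the word obtained by deleting $\lambda_0,\lambda_1$, in the variables $y_2,\ldots,y_{K-1}$. The projection of $S$ to these variables is locally a surface, on which the gradient of the shorter phase equals
\[
 (\sigma_0+\sigma_2,\sigma_3,\ldots,\sigma_{K-1}).
\]
By induction $K$ is even and this vector lies in $V_{K-2}$. Together with $\sigma_1=0$, this confines $\sigma$ to finitely many subspaces of dimension $K/2-1$. We let $V_K$ be their union over all cyclic shifts.\proofend

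\subsection{An upper bound}

Let $K\geq3$, $y^*\in\Omega_K$ and $\sigma^*=\nabla\Phi(y^*)$. By (\ref{affine}), the phase in $T_N^{\bl}$ has the form $\Lambda\Phi_N(y)+N\langle\vartheta_N,y\rangle+\vartheta'_N$ for $y=n/N$ near $y^*$. If $\chi$ is supported near $y^*$, Poisson summation gives
\begin{equation}\label{poisson}
 T_N^{\bl}(\chi)=e(\vartheta'_N)N^{K/2-1}\sum_{\sigma\in\mathcal L_N}\int\chi(y)\,e\big(\Lambda(\Phi_N(y)-\langle\sigma,y\rangle)\big)\,dy,
\end{equation}
where $\mathcal L_N=D^{-1}(\mathbb Z^K-\vartheta_N)$.

By (\ref{hess}) we can choose volume preserving linear coordinates $y=(z,t)\in\mathbb R^{K-2}\times\mathbb R^2$ such that $\partial_z^2\Phi(y^*)$ is invertible. Write $y^*=(z^*,t^*)$. For large $N$ and for $(t,\sigma)$ in a fixed neighbourhood of $(t^*,\sigma^*)$, the function $z\mapsto\Phi_N(y)-\langle\sigma,y\rangle$ has a unique critical point $z_N(t,\sigma)$ near $z^*$. Denote the critical value by $\Psi_N(t,\sigma)$. The functions $z_N$ and $\Psi_N$ converge with all derivatives to the analytic functions $z$ and $\Psi$ which are defined in the same way from $\Phi$.

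Let $U$ be any sufficiently small square about $t^*$, and $W$ any sufficiently small ball about $\sigma^*$. Assume that the support of $\chi$ is so small that on it $t\in U$ and $\nabla\Phi$ lies in the interior of $W$. For $\sigma\notin W$, integration by parts bounds the integral in (\ref{poisson}) by $C_j(\Lambda(1+|\sigma|))^{-j}$ for every $j$, so these terms are negligible. To the $O(D^K)$ other terms we apply stationary phase in $z$ \cite[Theorem 7.7.5]{H}, uniformly in $N,t,\sigma$. Since $D^K/\Lambda\to0$, we obtain
\begin{equation}\label{sp}
 T_N^{\bl}(\chi)=\upsilon_ND^{1-K/2}\sum_{\sigma\in\mathcal L_N\cap W}\int_UA_N(t,\sigma)\,e(\Lambda\Psi_N(t,\sigma))\,dt+o(1).
\end{equation}
Here
\[
 A_N(t,\sigma)=\big(\chi\,|\det\partial_z^2\Phi_N|^{-1/2}\big)(z_N(t,\sigma),t),\qquad \upsilon_N=e(\vartheta_N'+\varsigma/8),
\]
and $\varsigma$ is the signature of $\partial_z^2\Phi(y^*)$.

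\begin{lemma}\label{bound}
Let $K\geq3$ and $\bl\in\mathcal A^K$.
\begin{enumerate}
\item[(a)] If $K$ is odd, or if the support of $\chi$ meets no $H_k$ with $k$ a return index, then $T_N^{\bl}(\chi)\to0$.
\item[(b)] For each compact subset of $\Omega_K$ there is a constant $C$ such that every smooth $\chi$ supported in this subset satisfies $\limsup_N|T_N^{\bl}(\chi)|\leq C\|\chi\|_\infty$.
\end{enumerate}
\end{lemma}

\textit{Proof.} By a partition of unity it suffices to work near a point $y^*$, where (\ref{sp}) is available. In case (a) we may assume that $K$ is odd or that $y^*$ lies on no $H_k$ with $k$ a return index.

Extend $z$ and $\Psi$ holomorphically to a polydisc about $(t^*,\sigma^*)$. If $\Psi(\cdot,\sigma)$ is constant, then $\nabla\Phi=\sigma$ on the surface $t\mapsto(z(t,\sigma),t)$, so Lemma \ref{surface} applies. The sets
\[
 Z_r=\{\sigma:\ \partial_t^\gamma\Psi(t^*,\sigma)=0\text{ for }1\leq|\gamma|\leq r\}
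\]
form a decreasing sequence of complex analytic sets. Such a sequence is eventually constant on a smaller polydisc (see \cite[\S5]{Ch}). So we can fix $r$ such that $\Psi(\cdot,\sigma)$ is constant for all $\sigma\in Z_r$ near $\sigma^*$. Put
\[
 h=(\partial_t^\gamma\Psi)_{1\leq|\gamma|\leq r},\qquad h_N=(\partial_t^\gamma\Psi_N)_{1\leq|\gamma|\leq r}.
\]
We claim that there is an integer $Q\geq1$ such that, for small $U,W$, large $N$ and all $t\in U$,
\begin{equation}\label{count}
 \#\{\sigma\in\mathcal L_N\cap W:\ |h_N(t,\sigma)|\leq D^{-Q}\}\leq CD^{K/2-1},
\end{equation}
and that in case (a) this set is empty.

In case (a), Lemma \ref{surface} shows that $h(t^*,\sigma^*)\neq0$, which proves the claim. It remains to treat even $K$. Let $d=K/2-1$. Choose an integer $d\times K$ matrix $\pi$ which is injective on each subspace of $V_K$. This is possible because the condition is nonempty and Zariski open. Let $E\subset\mathbb R^K$ be the kernel of $\pi$.

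The complex affine space $\sigma^*+E\otimes\mathbb C$ meets $V_K$ in finitely many points. Hence Lemma \ref{stable} applies to the function $\zeta\mapsto h(t^*,\sigma^*+\zeta)$ on $E$. For large $N$, for $t$ near $t^*$ and for small $\tau\in E^\perp$, the function
\[
 \zeta\mapsto h_N(t,\sigma^*+\tau+\zeta)
\]
is an admissible perturbation. Take $\rho=1/D$. For small $U$ and $W$ we find that each fibre of $\pi$ contains fewer than $Q$ of the points counted in (\ref{count}). Only $O(D^d)$ fibres meet $\mathcal L_N\cap W$, because $\pi(\mathcal L_N)$ lies in a translate of $D^{-1}\mathbb Z^d$. This proves the claim.

Now divide $U$ into $O(D^{2Q})$ squares of side at most $cD^{-Q}$, where $c>0$ is a small constant. Consider one square, with centre $t_1$, and a point $\sigma$ with $|h_N(t_1,\sigma)|>D^{-Q}$. By polarization, some directional derivative of $\Psi_N(\cdot,\sigma)$ of some order $j\in\{1,\ldots,r\}$ has modulus at least $c'D^{-Q}$ at $t_1$. The derivatives of order up to $r+1$ are bounded. So for small $c$, half of this lower bound holds on the whole square.

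Integrate along segments in this direction, using van der Corput's lemma \cite[Chapter VIII, \S1.2]{St} if $j\geq2$ and integration by parts if $j=1$. The integral of $A_Ne(\Lambda\Psi_N)$ over the square is then $O_\chi(D^{2Q}\Lambda^{-1/r})$. All such pairs of a square and a point $\sigma$ contribute
\[
 O_\chi(D^{K+4Q}\Lambda^{-1/r})=o(1)
\]
to (\ref{sp}), since $D=N^{o(1)}$.

In case (a) there are no other pairs. In case (b), the bound (\ref{count}) leaves at most $CD^{K/2-1}$ points $\sigma$ for each square. For these we use $|A_N|\leq C\|\chi\|_\infty$. Summing the areas of the squares gives (b).\proofend

\subsection{Words of length four}

The next lemma is the only place where a main term is computed by stationary phase.

\begin{lemma}\label{four}
Let $\bl=(\lambda,-\lambda,\lambda,-\lambda)$ with $\lambda\in\mathcal A$, and let $(p^*,q^*)\in\Omega$. For smooth $\chi$ supported in a sufficiently small neighbourhood of $(p^*,q^*,p^*,q^*)$,
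\[
 T_N^{\bl}(\chi)\to\int\chi(y_1,y_2,y_1,y_4)\,dy_1dy_2dy_4+\int\chi(y_1,y_2,y_3,y_2)\,dy_1dy_2dy_3 .
\]
\end{lemma}

\textit{Proof.} Write $w=w_\lambda$ and $w_N=w_{N,\lambda}$. The affine terms in (\ref{affine}) cancel, so $\vartheta_N=0$ and $\vartheta'_N=0$. We use the unimodular coordinates
\[
 z=(a,b)=(y_1-y_3,\,y_2-y_4),\qquad t=(p,q)=(y_3,y_4).
\]
Then $\langle\sigma,y\rangle=\xi a+\zeta b+\langle\tau,t\rangle$ with $(\xi,\zeta,\tau)\in D^{-1}\mathbb Z^4$, and
\[
 \Phi_N=\int_0^a\!\!\int_0^bw_N(p+s,q+s')\,ds'\,ds .
\]
Thus $\sigma^*=0$, and $\partial_z^2\Phi$ has determinant $-w^2$ at $z=0$. So (\ref{sp}) holds with $\upsilon_N=1$.

The critical point in $z$ is given by $\partial_a\Phi_N=\xi$ and $\partial_b\Phi_N=\zeta$. It has $b=0$ if $\xi=0$, and $a=0$ if $\zeta=0$. In both cases $\Phi_N-\xi a-\zeta b$ vanishes there. Consequently
\[
 \Psi_N=\xi\zeta R_N(t,\xi,\zeta)-\langle\tau,t\rangle,
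\]
where $R_N$ converges with all derivatives to a smooth function $R$. From $\Phi=w(t)ab+O(|z|^3)$ we get $R(t,0,0)=-1/w(t)$. With $\beta'=\beta\operatorname{sgn}(p^*-q^*)$ we have
\[
 \frac1w=\frac{p^2-q^2}{(\alpha-\beta')p-(\alpha+\beta')q},\qquad
 \partial_q^2\frac1w=\frac{8\alpha\beta'p^2}{((\alpha-\beta')p-(\alpha+\beta')q)^3}\neq0 .
\]
Hence $|\partial_q^2\Psi_N|\geq c|\xi\zeta|$ if $U$ and $W$ are small and $N$ is large.

If $\xi\zeta\neq0$, then $|\xi\zeta|\geq D^{-2}$, and the integral in (\ref{sp}) is $O(D\Lambda^{-1/2})$ by van der Corput's lemma. If $\xi\zeta=0$ and $\tau\neq0$, the phase is linear and the integral is $O(D/\Lambda)$. These terms contribute $o(1)$ in total.

Now let $\zeta=0$ and $\tau=0$. Then $\Psi_N=0$, and at the critical point
\[
 a=0,\qquad \xi=\int_0^bw_N(p,q+s')\,ds',\qquad|\det\partial_z^2\Phi_N|^{1/2}=|w_N(p,q+b)|=\Big|\frac{d\xi}{db}\Big|.
\]
With the factor $D^{-1}$ in (\ref{sp}), the sum over $\xi$ is a Riemann sum. It converges to $\int\chi|_{a=0}\,db\,dt$, which is the first integral in the statement. In the same way the terms with $\xi=0$ and $\tau=0$ give the second integral. The term $\sigma=0$ has been counted twice, but it is $O(1/D)$.\proofend

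\subsection{Proof of Proposition \ref{words}}\label{s5}

The case $K=2$ follows from Lemma \ref{weyl}, and the case of odd $K$ from Lemma \ref{bound}(a). Let $K\geq4$ be even, and assume the proposition for $K-2$.

By Lemma \ref{bound}(b) and a diagonal argument, every subsequence has a further subsequence along which
\[
 T_N^{\bl}(\chi)\to\int\chi\,d\nu\qquad\text{for all }\chi\in C_c^\infty(\Omega_K),
\]
where $\nu$ is a complex Radon measure of locally finite variation. We have to show $\nu=\omega_{\bl}$ on $\Omega_K$. By Lemma \ref{bound}(a), $\nu$ is concentrated on the union of the $H_k$ over the return indices $k$. So is $\omega_{\bl}$, because every non-crossing pair partition contains a pair of neighbours. It is therefore enough to compare the two measures on each such $H_k$. After a cyclic shift we may take $k=2$, so that $\lambda_1=\lambda=-\lambda_2$ and $H_2=\{y_1=y_3\}$.

Let $\bl'=(\lambda_3,\ldots,\lambda_K)$. Fix $y^*\in H_2\cap\Omega_K$ and small open intervals $I_k\ni y_k^*$ with $I_1=I_3$. By density it suffices to consider $\chi(y)=\prod\chi_k(y_k)$ with real $\chi_k\in C_c^\infty(I_k)$. Set
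\[
 \chi'(y_3,\ldots,y_K)=\chi_1(y_3)\prod_{k=3}^K\chi_k(y_k).
\]
In a walk on a tree, the first and third vertices coincide exactly when the first two steps use the same edge. So $L_\Delta\subset H_2$ if $\{1,2\}\in\Delta$, and otherwise $L_\Delta\cap H_2$ is a null set in $L_\Delta$. Deleting the pair $\{1,2\}$ gives
\begin{equation}\label{recursion}
 \int_{H_2}\chi\,d\omega_{\bl}=\int\chi_2\cdot\int\chi'\,d\omega_{\bl'} .
\end{equation}

We prove the same formula for $\nu$. Let $\eta$ be smooth and supported in $[-1,1]$, with $0\leq\eta\leq1$ and $\eta(0)=1$. Put $\eta_\delta=\eta((y_1-y_3)/\delta)$. Let $\tilde\chi\in C_c^\infty(I_1)$ be real and equal to one on the supports of $\chi_1$ and $\chi_3$. With $y_k=n_k/N$, define two matrices by
\begin{align*}
 G_{n_1,n_3}&=\frac{\eta_\delta\,\chi_1(y_1)\chi_3(y_3)}N\sum_{n_2}\chi_2(y_2)\,e\big(\varphi_\lambda(n_1,n_2)-\varphi_\lambda(n_2,n_3)\big),\\
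 Y_{n_3,n_1}&=\frac{\tilde\chi(y_3)\tilde\chi(y_1)}{N^{K/2-1}}\sum_{n_4,\ldots,n_K}\ \prod_{k=4}^K\chi_k(y_k)\;e\Big(\sum_{k=3}^K\varphi_{\lambda_k}(n_k,n_{k+1})\Big).
\end{align*}
Then $T_N^{\bl}(\eta_\delta\chi)=N^{-1}\Tr(GY)$.

The number $\|Y\|_2^2$ is a sum of the form $T_N$ for the word $(\lambda_3,\ldots,\lambda_K,-\lambda_K,\ldots,-\lambda_3)$ of length $2K-4\geq4$. It does not depend on $\delta$, and it is bounded by Lemma \ref{bound}(b).

Let $G^0$ be the diagonal part of $G$. Its entries are $\chi_1(y_1)\chi_3(y_1)N^{-1}\sum_{n_2}\chi_2(y_2)$. By Lemma \ref{four},
\[
 \|G\|_2^2\to\Big(\int\chi_2\Big)^2\int\chi_1^2\chi_3^2+\int\chi_2^2\cdot\iint\eta_\delta^2\,\chi_1(y_1)^2\chi_3(y_3)^2\,dy_1dy_3 .
\]
The first term is the limit of $\|G^0\|_2^2$, and the second is $O(\delta)$. Hence $\lim\|G-G^0\|_2^2=O(\delta)$, and the Cauchy--Schwarz inequality gives
\[
 \limsup_{N\to\infty}\Big|\frac1N\Tr\big((G-G^0)Y\big)\Big|\leq C\sqrt\delta .
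\]
On the other hand, the induction hypothesis gives
\[
 \frac1N\Tr(G^0Y)=\Big(\frac1N\sum_{n}\chi_2(n/N)\Big)T_N^{\bl'}(\chi')\to\int\chi_2\cdot\int\chi'\,d\omega_{\bl'} .
\]
So $\int\eta_\delta\chi\,d\nu$ differs from (\ref{recursion}) by $O(\sqrt\delta)$. As $\delta\to0$, dominated convergence yields $\int_{H_2}\chi\,d\nu=\int_{H_2}\chi\,d\omega_{\bl}$. This proves the proposition, and with it part (i) of the theorem.\proofend

\subsection{The case of bounded $D$}\label{s6}

We now drop the assumption $D\to\infty$. Let $\lambda$ be a frequency. Let $B\subset(0,1)^2$ be a closed axis-parallel square of side $\delta$ which does not meet the diagonal, and suppose that $|w_\lambda|<w_0$ on $B$. Put
\[
 Y_{n,n'}=N^{-1/2}\,\mathbf 1_B(n/N,n'/N)\,e(\varphi_\lambda(n,n')).
\]
For large $N$ we have $|\partial_n\partial_{n'}\varphi_\lambda|\leq w_0D/N$ on $NB$. Given $\varepsilon>0$, cut this part of the matrix into blocks of side at most
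\[
 m=\big\lfloor(\varepsilon N/(w_0D))^{1/2}\big\rfloor=N^{1/2+o(1)}.
\]
On a block with corner $(n_0,n_0')$ we have
\[
 |\varphi_\lambda(n,n')-\varphi_\lambda(n,n_0')-\varphi_\lambda(n_0,n')+\varphi_\lambda(n_0,n_0')|\leq\varepsilon .
\]
Thus every block is close to a matrix of rank one. We obtain a matrix $\tilde Y$ with $|\tilde Y_{n,n'}|=|Y_{n,n'}|$ and
\begin{equation}\label{lowrank}
 |Y_{n,n'}-\tilde Y_{n,n'}|\leq\frac{2\pi\varepsilon}{\sqrt N},\qquad\rank\tilde Y\leq(1+o(1))\frac{\delta^2w_0D}\varepsilon N .
\end{equation}

\textit{Proof of (iii).} The identity in (\ref{error}) uses only Lemmas \ref{weyl} and \ref{fourier}. It remains true if $\kappa$ is the indicator function of a finite union of disjoint squares $B$ as above, and such a union can have measure arbitrarily close to one. Apply (\ref{lowrank}) to each square and each $\lambda\in\mathcal A$, and take the Hermitian part of the result. Since $D\to0$, we find that for every $\varepsilon'>0$ and large $N$ the matrix $X_N$ is within $\varepsilon'$, in the norm $\|\cdot\|_2$, of a Hermitian matrix of rank $o(N)$. The Hoffman--Wielandt inequality gives $\mu_N\to\delta_0$.\proofend

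\textit{Proof of (ii).} Suppose that $D$ is bounded and $\mu_N\to\mu_{sc}$ along a subsequence. Let $X_N'$ be obtained from $X_N$ by moving every eigenvalue to the nearest point of $[-2,2]$. By weak convergence $\|X_N'\|_2\to1$. Hence, by Lemma \ref{fourier},
\begin{equation}\label{clip}
 \|X_N-X_N'\|_2^2\leq\|X_N\|_2^2-\|X_N'\|_2^2\to0 .
\end{equation}

Choose $(j_1,j_2)$ with $\hat f(j_1,j_2)\neq0$, and then $l_1,l_2$ such that $0<\beta<\alpha$. By (\ref{coeff}), $c_\lambda\neq0$. The function $w_\lambda$ vanishes where $|y-y'|/(y+y')=\beta/\alpha$, so it has a zero in $(0,1)^2$ off the diagonal. Let $B$ be a small square of side $\delta$ centred at this zero. We may then take $w_0=C\delta$. Fix $\varepsilon$ by $2\pi\varepsilon\|f\|_\infty=|c_\lambda|/2$.

By Lemma \ref{fourier}, $N^{-1}\Tr(X_NY^*)\to c_\lambda\delta^2$. With (\ref{lowrank}) we get
\[
 \liminf_{N\to\infty}\Big|\frac1N\Tr(X_N\tilde Y^*)\Big|\geq\frac12|c_\lambda|\delta^2 .
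\]
By (\ref{clip}) we may replace $X_N$ by $X_N'$ here. But $X_N'$ has operator norm at most $2$, and $\|\tilde Y\|_2\to\delta$. So
\[
 \Big|\frac1N\Tr(X_N'\tilde Y^*)\Big|\leq2\Big(\frac{\rank\tilde Y}N\Big)^{1/2}\|\tilde Y\|_2\leq C\delta^{5/2}+o(1),
\]
with $C$ independent of $\delta$. For small $\delta$ this is a contradiction. The proof of Theorem \ref{main} is complete.\proofend

\section{Examples}

Throughout this section $f$ and $(x_1,x_2)$ satisfy the assumptions of Theorem \ref{main}.

\subsection{The sequences $\lfloor n(\log n)^A\rfloor$}

For $F(t)=t(\log t)^A$ with $A>0$ we have
\[
 D(t)=A(\log t)^{A-1}+A(A-1)(\log t)^{A-2}.
\]
This function is eventually positive and satisfies (\ref{F}). So $\mu_N\to\mu_{sc}$ if $A>1$, and $\mu_N\to\delta_0$ if $A<1$. For $A=1$ no subsequence of $\mu_N$ tends to $\mu_{sc}$. The matrices (\ref{signs}) correspond to
\[
 A=2,\qquad f(s_1,s_2)=(-1)^{\lfloor2s_1\rfloor+\lfloor2s_2\rfloor},\qquad(x_1,x_2)=(\sqrt2/2,\sqrt3/2).
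\]
Another admissible function is $\cos(2\pi(s_1+s_2))+\cos(4\pi(s_1+s_2))$. Up to normalization, it is the function for which the semicircle law fails when $M_n=2^n$ \cite[Section 4.2]{L}. For $M_n=\lfloor n(\log n)^2\rfloor$ the law holds.

\subsection{Sequences close to $n\log n$}

For $F(t)=at\log t$ with $a>0$ we have $D(t)=a$. The semicircle law therefore fails however large $a$ is. For $F(t)=t\log t\log\log t$ we have
\[
 D(t)=\log\log t+1+\frac1{\log t},
\]
so the law holds for $M_n=\lfloor n\log n\log\log n\rfloor$.

\subsection{The sequences $\lfloor n^c\rfloor$}

For fixed $c>1$ the number $D$ is a power of $N$, and our error terms are too large to treat all moments. We do not know whether the semicircle law holds for a fixed $c\in(1,2)$. It does hold in the limit $c\downarrow1$.

\begin{corollary}
Let $f$ and $(x_1,x_2)$ be as in Theorem \ref{main}, and let $\mu_{N,c}$ be the spectral distribution of (\ref{X}) for $M_n=\lfloor n^c\rfloor$. Then
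\[
 \lim_{c\downarrow1}\ \limsup_{N\to\infty}\ \sup_{s\in\mathbb R}\big|\mu_{N,c}((-\infty,s])-\mu_{sc}((-\infty,s])\big|=0 .
\]
\end{corollary}

\textit{Proof.} Otherwise there are $\varepsilon>0$ and $c_i\downarrow1$ such that, for each $i$, the supremum exceeds $\varepsilon$ for infinitely many $N$. Among these choose increasing $N_i$ with
\[
 D_i=c_i(c_i-1)N_i^{c_i-1}\geq i.
\]
For $N=N_i$ take $F(t)=t^{c_i}$. Then $D_i\to\infty$, $D_i=N_i^{o(1)}$ and $F''(Ny)/F''(N)=y^{c_i-2}$. So (\ref{standing}) holds along this sequence, and the proof of part (i) gives $\mu_{N_i,c_i}\to\mu_{sc}$ weakly. Since $\mu_{sc}$ has no atoms, the distribution functions converge uniformly. This is a contradiction.\proofend

\end{document}
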